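# AN EXACT CONVERGENCE CRITERION FOR THE PEACEMAN–RACHFORD SPLITTING METHOD IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Peaceman–Rachford splitting method (PRSM) may fail to converge on a two-block convex program, and He, Liu, Wang, and Yuan repaired it with a relaxation factor. We ask which programs actually need this factor. Our setting is finite-dimensional, with closed proper convex objectives, constraint matrices of full column rank, and a KKT point. We show that every orbit of PRSM is asymptotic to a translated orbit of one orthogonal linear map, determined by the flat and kink directions of the objectives. This gives a necessary and sufficient condition, independent of the penalty parameter, for convergence from all starting points. For almost all choices of one constraint matrix, the right-hand side, and a linear cost, the condition reduces to a count of dimensions. If the objectives are also semialgebraic, convergence is linear when the count holds. When it fails, PRSM diverges from almost every starting point, for all but countably many penalty parameters. We also treat two structured models. For generic LASSO or group LASSO data with more strictly inactive variables than observations, PRSM started at the origin converges exactly when it never activates a strictly inactive group, provided it never activates all of them at once. For almost every cost matrix, the semidefinite iterate of PRSM solves the max-cut relaxation from all starting points exactly when the relaxation is not tight.

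**Key words.** convex programming, Peaceman–Rachford splitting method, contraction, genericity, LASSO, max-cut

**AMS subject classifications.** 90C25, 90C22, 47H09

## 1. Introduction

The object of this paper is the separable convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b\},\tag{1.1}$$

where $A\in\Re^{m\times n_1}$, $B\in\Re^{m\times n_2}$, and $\theta_1,\theta_2$ are closed proper convex functions. Set constraints are absorbed into $\theta_1$ and $\theta_2$. We assume throughout that $A$ and $B$ have full column rank and that (1.1) has a KKT point.

For $\beta>0$, let $\mathcal L_\beta(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b)+\frac\beta2\|Ax+By-b\|^2$. He, Liu, Wang, and Yuan [14] studied the scheme

$$\begin{cases}x^{k+1}=\arg\min_x\mathcal L_\beta(x,y^k,\lambda^k),\\ \lambda^{k+\frac12}=\lambda^k-\alpha\beta(Ax^{k+1}+By^k-b),\\ y^{k+1}=\arg\min_y\mathcal L_\beta(x^{k+1},y,\lambda^{k+\frac12}),\\ \lambda^{k+1}=\lambda^{k+\frac12}-\alpha\beta(Ax^{k+1}+By^{k+1}-b),\end{cases}\tag{1.2}$$

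and proved that it is strictly contractive for $\alpha\in(0,1)$. For $\alpha=1$ it is the Peaceman–Rachford splitting method (PRSM) [11, 18, 22], which need not converge. Below, PRSM always means $\alpha=1$.

The experiments in [14, section 6.1] contain a puzzle. PRSM met the stopping criterion on a group LASSO model but not on a LASSO model. On the group LASSO model, it did so only for some values of $\beta$. Both models are underdetermined, so strong convexity does not distinguish them. Which instances of (1.1) actually need the relaxation factor, and can the answer depend on $\beta$?

The pointwise convergence theory of PRSM consists of sufficient conditions. One block of iterates converges under strong monotonicity [18] or uniform convexity [4, Proposition 28.8]. The whole sequence converges linearly if one function is smooth and strongly convex [12]. Refinements, and results for modified schemes, are given in [6, 19, 20], again under uniform convexity or smoothness hypotheses. Without such hypotheses, an ergodic $O(1/t)$ bound was proved in [14], and convergence of the ergodic sequence in [7]. For the Douglas–Rachford method, principal angles are known to govern the rate on subspaces [3] and near partly smooth solutions [17]. We know of no necessary and sufficient condition for convergence of PRSM with general convex objectives.

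We give such a condition in Theorem 3.4. It involves four subspaces: the directions in which each objective is flat at a solution, and those in which it has a kink. It requires no smoothness, uniqueness, or strict complementarity. It shows that convergence from all starting points never depends on $\beta$. Convergence from the origin can depend on $\beta$, and for the two learning models we trace this to a conservation law.

Section 2 introduces the four subspaces, and section 3 proves the criterion. Section 4 reduces it to a count of dimensions for generic data. Section 5 concerns the rate of convergence and the size of the set of divergent starting points. Section 6 treats statistical learning models and the max-cut relaxation, and section 7 concludes.

## 2. Preliminaries

### 2.1. Fixed-point reformulation of (1.1)

Set $f_1(Ax)=\theta_1(x)$ and $f_2(By)=\theta_2(y)$, with the value $+\infty$ outside the ranges of $A$ and $B$. In the variables $p=Ax$ and $q=By$, a KKT point is a triple $w=(p,q,\lambda)$ with

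$$\lambda\in\partial f_1(p)\cap\partial f_2(q),\qquad p+q=b.$$

These are the saddle points of the Lagrangian. Their set $\Omega^*$ is therefore the product of a convex set of pairs $(p,q)$ and a convex set of multipliers.

By Minty's theorem [4], each $z\in\Re^m$ is uniquely of the form $\lambda+\beta p$ with $\lambda\in\partial f_i(p)$, and $(p,\lambda)$ is a Lipschitz function of $z$. Define $R_i(z)=\lambda-\beta p+\beta b$. Then

$$\|z-z'\|^2-\|R_iz-R_iz'\|^2=4\beta(\lambda-\lambda')^T(p-p')\ge0.\tag{2.1}$$

Let $T=R_2R_1$. Evaluating $Tz$ produces $\mu\in\partial f_1(p)$ and $\lambda\in\partial f_2(q)$ such that

$$z=\mu+\beta p,\qquad R_1z=\mu-\beta p+\beta b=\lambda+\beta q,\qquad Tz=\lambda-\beta q+\beta b.\tag{2.2}$$

In particular,

$$Tz-z=2(\lambda-\mu)=-2\beta(p+q-b).\tag{2.3}$$

Thus the fixed points of $T$ are the points $z^*=\lambda^*+\beta p^*$ with $w^*\in\Omega^*$.

Put $z^k=\lambda^k-\beta(By^k-b)$. The optimality conditions of (1.2) with $\alpha=1$ say that (2.2) holds at $z=z^k$ with

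$$(p,\mu,q,\lambda)=(Ax^{k+1},\lambda^{k+\frac12},By^{k+1},\lambda^{k+1}).$$

Hence $z^{k+1}=Tz^k$. We say that PRSM *converges* if $(x^k,y^k,\lambda^k)$ converges. This is equivalent to convergence of $z^k$, and the limit is then a KKT point. We call $z^0$ the starting point.

### 2.2. Some notation

Let $h$ be closed, proper, and convex, with $\lambda\in\partial h(p)$ and $\lambda'\in\partial h(p')$. We use the paramonotonicity of $\partial h$ [15]:

$$(\lambda-\lambda')^T(p-p')=0\quad\Longrightarrow\quad\lambda\in\partial h(p')\ \text{ and }\ \lambda'\in\partial h(p).\tag{2.4}$$

It holds because this inner product is the sum of two Fenchel–Young gaps. Define the *flat* and *kink* directions of $h$ at $(p,\lambda)$ by

$$\begin{aligned}E(h;p,\lambda)&=\{d\mid\lambda\in\partial h(p\pm td)\text{ for some }t>0\},\\ K(h;p,\lambda)&=\{d\mid\lambda\pm td\in\partial h(p)\text{ for some }t>0\},\end{aligned}$$

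where both signs are required.

**Lemma 2.1.** *The sets $E$ and $K$ are orthogonal subspaces. Moreover, $\lambda+d'\in\partial h(p+d)$ for all sufficiently small $d\in E$ and $d'\in K$.*

*Proof.* The sets $\{d\mid\lambda\in\partial h(p\pm d)\}$ and $\{d'\mid\lambda\pm d'\in\partial h(p)\}$ are convex and symmetric. Each therefore generates a subspace and is a neighborhood of zero in it. For $d,d'$ in these sets, monotonicity applied to $(p\pm d,\lambda)$ and $(p,\lambda+d')$ gives $d^Td'=0$. Now apply (2.4). ∎

Fix $w^*$ in the relative interior of $\Omega^*$. Write $E_1,K_1$ for the subspaces of $f_1$ at $(p^*,\lambda^*)$, and $E_2,K_2$ for those of $f_2$ at $(q^*,\lambda^*)$. The next lemma shows that they do not depend on the choice of $w^*$.

**Lemma 2.2.** *The four subspaces at any $\bar w\in\Omega^*$ are contained in the corresponding subspaces at $w^*$.*

*Proof.* Write $w^*=\tau\bar w+(1-\tau)w'$ with $w'\in\Omega^*$ and $\tau\in(0,1)$. Suppose $\bar\lambda\in\partial f_1(\bar p\pm d)$. Since $\lambda^*\in\partial f_1(\bar p)$, monotonicity gives $(\bar\lambda-\lambda^*)^Td=0$, and (2.4) gives $\lambda^*\in\partial f_1(\bar p\pm d)$. As $\lambda^*\in\partial f_1(p')$, convexity gives $\lambda^*\in\partial f_1(p^*\pm\tau d)$, so $d\in E_1$. For $K_1$, interchange the roles of points and multipliers. The argument for $f_2$ is identical. ∎

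Call a subspace $W\subset\Re^m$ *split* if

$$W=(W\cap E_i)\oplus(W\cap K_i),\qquad i=1,2.$$

Sums of split subspaces are split, so there is a largest one, denoted by $\mathcal C$. Let $S_i$ be the reflection of $\mathcal C$ that equals $-I$ on $\mathcal C\cap E_i$ and $I$ on $\mathcal C\cap K_i$. Put

$$U=S_2S_1.$$

Neither $\mathcal C$ nor $U$ involves $\beta$. A *rotation plane* is a two-dimensional subspace that meets $E_1,K_1,E_2,K_2$ in four distinct lines. The following is Jordan's classical decomposition for two subspaces.

**Lemma 2.3.** *Every rotation plane lies in $\mathcal C$, and $U$ rotates it through an angle that is not a multiple of $\pi$. The space $\mathcal C$ is the orthogonal sum of finitely many rotation planes and of*

$$\ker(U-I)=(E_1\cap E_2)\oplus(K_1\cap K_2),\qquad \ker(U+I)=(E_1\cap K_2)\oplus(K_1\cap E_2).$$

*Proof.* The four intersections and all rotation planes are split. On a rotation plane, $U$ is the product of reflections in two lines that are neither equal nor orthogonal.

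If $v$ is an eigenvector of $S_1+S_2$, then $\operatorname{span}\{v,S_1v\}$ is invariant under both reflections. By induction, $\mathcal C$ is an orthogonal sum of minimal invariant subspaces of dimension at most two. Each such line lies in one of the four intersections, and each such plane is a rotation plane. ∎

## 3. Contraction analysis

By (2.1), the distance from $z^k$ to any fixed point is nonincreasing. This is inequality (3.20) of [14]. We now determine the motion that remains once these distances have stopped decreasing. First, $U$ produces exact orbits.

**Lemma 3.1.** *For all sufficiently small $\xi\in\mathcal C$, we have $T^k(z^*+\xi)=z^*+U^k\xi$ for every $k\ge0$.*

*Proof.* Lemma 2.1 gives $R_1(z^*+\xi)=R_1z^*+S_1\xi$ and then $R_2(R_1z^*+S_1\xi)=z^*+U\xi$. Since $\|U\xi\|=\|\xi\|$, we may iterate. ∎

Conversely, every orbit accumulates on a set where $T$ acts as $U$. That contractions act isometrically on their limit sets is classical; see [8]. The point here is that convexity identifies the isometry.

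**Lemma 3.2.** *For every starting point, there exist a nonempty compact set $\Gamma$ of cluster points of $\{z^k\}$ and a fixed point $\bar z$ such that $T\Gamma=\Gamma$, $\Gamma-\bar z\subset\mathcal C$, and*

$$Tz-\bar z=U(z-\bar z)\qquad\forall z\in\Gamma.\tag{3.1}$$

*The point $\bar z$ is a cluster point of the means $\frac1t\sum_{k<t}z^k$. If $(\bar p,\bar q,\bar\lambda)$ is its KKT point, then for $z\in\Gamma$ the vectors in (2.2) satisfy*

$$p-\bar p\in E_1,\quad\mu-\bar\lambda\in K_1,\quad q-\bar q\in E_2,\quad\lambda-\bar\lambda\in K_2.\tag{3.2}$$

*Proof.* The orbit is bounded. Let $\nu$ be a weak cluster point of the measures $\frac1t\sum_{k<t}\delta_{z^k}$, and let $\Gamma$ be its support. Then $\nu$ is $T$-invariant, $T\Gamma=\Gamma$, and $\Gamma$ consists of cluster points of the orbit.

Take any $(p',q',\lambda')\in\Omega^*$, with fixed point $z'$. All cluster points have the same distance to $z'$. For $z\in\Gamma$, neither $R_1$ nor $R_2$ can therefore decrease this distance. By (2.1) and (2.4),

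$$\lambda'\in\partial f_1(p)\cap\partial f_2(q),\qquad\mu\in\partial f_1(p'),\qquad\lambda\in\partial f_2(q').\tag{3.3}$$

Let bars denote means with respect to $\nu$. Integrating (2.3) gives $\bar\mu=\bar\lambda$ and $\bar p+\bar q=b$. The conditions (3.3) define closed convex sets, so they hold for the means too. Hence $(\bar p,\bar q,\lambda')$ and $(p',q',\bar\lambda)$ are KKT points. So is $(\bar p,\bar q,\bar\lambda)$, and its fixed point is the mean $\bar z$.

Now use (3.3) with this KKT point. It gives $\bar\lambda\in\partial f_1(p)$ for all $p\in\operatorname{conv}p(\Gamma)$. The mean $\bar p$ lies in the relative interior of this convex hull. Otherwise a supporting hyperplane would give a continuous nonnegative function on $\Gamma$, not identically zero, with integral zero. Thus $p-\bar p\in E(f_1;\bar p,\bar\lambda)\subset E_1$ by Lemma 2.2. The other inclusions in (3.2) follow in the same way.

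Let $W$ be the span of $\Gamma-\bar z$ and $R_1\Gamma-R_1\bar z$. By (2.2), $W$ is spanned by the vectors $p-\bar p$ and $\mu-\bar\lambda$. Since $T\Gamma=\Gamma$, it is also spanned by the vectors $q-\bar q$ and $\lambda-\bar\lambda$. So $W$ is split, and (3.1) follows from (2.2) and (3.2). ∎

Write $P_F$ for the orthogonal projection onto a subspace $F$.

**Theorem 3.3.** *For every starting point, there exist a KKT point $(\bar x,\bar y,\bar\lambda)$ of (1.1), with fixed point $\bar z$, and a vector $\xi\in\mathcal C$ orthogonal to $\ker(U-I)$ such that*

$$z^k=\bar z+U^k\xi+o(1).\tag{3.4}$$

*Moreover,*

$$\begin{aligned}\beta A(x^{k+1}-\bar x)&=P_{E_1}U^k\xi+o(1),&\lambda^{k+\frac12}-\bar\lambda&=P_{K_1}U^k\xi+o(1),\\ \beta B(y^k-\bar y)&=-P_{E_2}U^k\xi+o(1),&\lambda^k-\bar\lambda&=P_{K_2}U^k\xi+o(1).\end{aligned}\tag{3.5}$$

*Proof.* Choose $z\in\Gamma$ and a subsequence $z^{k_j}\to z$. The map $U$ permutes the compact set $\Gamma-\bar z$, so we may assume that $U^{-k_j}(z-\bar z)\to\xi\in\Gamma-\bar z$. By (3.1), $\bar z+U^k\xi$ is an orbit of $T$. Its distance from $z^k$ is nonincreasing and tends to zero along $k_j$. This proves (3.4).

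The means of $z^k$ therefore tend to $\bar z+P_{\ker(U-I)}\xi$. Since $\bar z$ is a cluster point of these means, the projection vanishes. Finally, (2.2) and (3.2) give (3.5) without error terms along the orbit $\bar z+U^k\xi$. Lipschitz continuity gives the general case. ∎

**Theorem 3.4.** *For every $\beta>0$, the following hold.*

1. *The sequence $\{x^k\}$ converges for all starting points if and only if $E_1\cap K_2=\{0\}$ and there is no rotation plane.*
2. *The sequence $\{y^k\}$ converges for all starting points if and only if $K_1\cap E_2=\{0\}$ and there is no rotation plane.*
3. *PRSM converges from all starting points if and only if*

$$E_1\cap K_2=K_1\cap E_2=\{0\}\quad\text{and there is no rotation plane.}\tag{3.6}$$

*When one of these conditions holds, the corresponding limit is optimal. When it fails, the corresponding sequence diverges for a nonempty open set of starting points.*

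*Proof.* Under the condition in assertion 1, Lemma 2.3 puts the vector $\xi$ of Theorem 3.3 in $K_1\cap E_2$. Then $P_{E_1}U^k\xi=0$, and $x^k\to\bar x$ by (3.5).

If the condition fails, take a small $\xi\ne0$ in $E_1\cap K_2$ or in a rotation plane. Along the orbit of Lemma 3.1, $\beta A(x^{k+1}-x^*)=P_{E_1}U^k\xi$, which diverges. Nearby orbits stay uniformly close, so they diverge too.

Assertion 2 is symmetric. Condition (3.6) forces $\xi=0$ in (3.4), and its necessity follows from assertions 1 and 2. ∎

*Remark 3.1.* Strict convexity of $\theta_i$ gives $E_i=\{0\}$, and differentiability of $f_i$ gives $K_i=\{0\}$. The classical hypotheses thus work by removing some of the four subspaces. The next section shows that (3.6) can hold when all four are nonzero.

*Remark 3.2.* For small $d\in E_1\cap K_2$, substitution shows that (1.2) with any $\alpha\in(0,1]$ has the solution $y^k=y^*$, $\lambda^k=\lambda^*+(1-2\alpha)^kd$. If this intersection is nonzero, the rate of the strictly contractive PRSM must therefore deteriorate as $\alpha\to1$.

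## 4. Convergence of PRSM for generic data

Fix $\theta_1,\theta_2$, and $B$, and consider the family

$$\min\{\theta_1(x)+c^Tx+\theta_2(y)\mid Ax+By=b\}\tag{4.1}$$

with data $(A,b,c)$. The linear term is included in $f_1$. Put $e_i=\dim E_i$ and $\kappa_i=\dim K_i$.

We use three consequences of the area formula for a locally Lipschitz map $\Psi:\Re^N\to\Re^N$ [10, section 3.3]. Images of null sets are null. Almost every fiber is at most countable. If $\det\Psi'\ne0$ almost everywhere, then preimages of null sets are null.

**Lemma 4.1.** *Let $E_i\perp K_i$, $i=1,2$, be any subspaces of $\Re^m$. For almost every $Q\in O(m)$,*

$$\dim(QE_1\cap K_2)=(e_1+\kappa_2-m)_+,\qquad\dim(QK_1\cap E_2)=(\kappa_1+e_2-m)_+.$$

*If $e_1+\kappa_1+e_2+\kappa_2<2m$, then for almost every $Q$ the subspaces $QE_1,QK_1,E_2,K_2$ have no rotation plane.*

*Proof.* The first assertion is the usual general position property of two subspaces. For the second, we may assume that all four subspaces are nonzero. A rotation plane gives unit vectors $d_i\in E_i$ and $d_i'\in K_i$ with

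$$Q\operatorname{span}\{d_1,d_1'\}=\operatorname{span}\{d_2,d_2'\}.$$

For each plane $W$, the map $Q\mapsto QW$ is a submersion onto the Grassmannian of planes, which has dimension $2(m-2)$. The solutions $(Q,d_1,d_1',d_2,d_2')$ thus form a manifold of dimension

$$\dim O(m)+(e_1+\kappa_1+e_2+\kappa_2-4)-2(m-2)<\dim O(m).$$

Its projection to $O(m)$ is null. ∎

The lemma cannot be applied directly to (4.1), because the solution moves with $A$. We therefore parametrize the data by the solution. The use of Minty's parametrization to prove genericity is due to Drusvyatskiy and Lewis [9].

**Theorem 4.2.** *There is a null set of data $(A,b,c)$ outside which the following holds whenever (4.1) has a KKT point. The KKT point is unique, and PRSM converges from all starting points if and only if*

$$e_1+\kappa_2\le m\quad\text{and}\quad\kappa_1+e_2\le m,\quad\text{with at least one inequality strict.}\tag{4.2}$$

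*Proof.* For $a_1\in\Re^{n_1}$ and $a_2\in\Re^m$, write $a_1=x+s$ with $s\in\partial\theta_1(x)$, and $a_2=q+\lambda$ with $\lambda\in\partial f_2(q)$. Define

$$\Psi(A,a_1,a_2)=(A,\ Ax+q,\ A^T\lambda-s).$$

This is a locally Lipschitz map between spaces of equal dimension. Its fiber over $(A,b,c)$ is in bijection with the KKT set of (4.1). A countable convex set has at most one point, so uniqueness holds for almost all data.

At the KKT point given by $(A,a_1,a_2)$,

$$E_1=A\,E(\theta_1;x,s),\qquad K_1=\{d\mid A^Td\in K(\theta_1;x,s)\},$$

while $E_2$ and $K_2$ depend only on $a_2$. Replacing $A$ by $QA$, with $a_1,a_2$ fixed, replaces $(E_1,K_1)$ by $(QE_1,QK_1)$.

Let $\mathcal N$ be the set of triples $(A,a_1,a_2)$ for which $A$ is rank deficient or a conclusion of Lemma 4.1 fails at $Q=I$. This set is Borel. Indeed, subdifferentials have closed graphs, so the relations $d\in E_i$ and $d\in K_i$ define $\sigma$-compact sets. Lower bounds on the dimensions involved, and the existence of a rotation plane, then define projections of $\sigma$-compact sets.

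Lebesgue measure is invariant under $A\mapsto QA$. By Lemma 4.1 and Fubini's theorem, $\mathcal N$ is null, and hence so is $\Psi(\mathcal N)$.

Take data outside $\Psi(\mathcal N)$ with a unique KKT point. If $e_1+\kappa_1+e_2+\kappa_2<2m$, then (3.6) is equivalent to (4.2) by the choice of $\mathcal N$.

Otherwise (4.2) fails, and $E_i\oplus K_i=\Re^m$ for both $i$, so $\mathcal C=\Re^m$. A small $d\in E_1\cap E_2$ gives the KKT point $(p^*+d,q^*-d,\lambda^*)$, and a small $d\in K_1\cap K_2$ gives $(p^*,q^*,\lambda^*+d)$. Uniqueness therefore implies $\ker(U-I)=\{0\}$, and Lemma 3.1 provides divergent orbits. ∎

The proof allows us to discard any further null set of parameters $(a_1,a_2)$.

*Remark 4.1.* Let $\theta_1=0$, $B=I$, and $0<n_1<m$, so that $e_1=n_1$ and $\kappa_1=m-n_1$. If $\theta_2$ is the indicator function of $\Re^m_+$, then $e_2+\kappa_2=m$ for almost every $a_2$. Thus (4.2) fails for almost every solvable linear program of this form.

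Now let $\theta_2$ be the indicator function of the positive semidefinite cone of order $n$, and let the optimal $y$ have rank $\rho$. For nonsingular $a_2$, we have $e_2=\binom{\rho+1}2$ and $\kappa_2=\binom{n-\rho+1}2$. Condition (4.2) becomes

$$\tbinom{\rho+1}2\le n_1,\qquad\tbinom{n-\rho+1}2\le m-n_1.$$

These are the rank inequalities of [1, 21] with rank and corank interchanged.

## 5. Convergence rate and generic starting points

Call $h$ *regular* at $(p,\lambda)$ if two conditions hold. First, the graph of $\partial h$ is a $C^1$ manifold near this point. Second, its tangent space $L$ contains $(d,0)$ only for $d\in E(h;p,\lambda)$, and $(0,d)$ only for $d\in K(h;p,\lambda)$. The reverse inclusions are automatic. We refer to [5] for standard facts on semialgebraic sets.

**Lemma 5.1.** *A semialgebraic closed proper convex function $h$ is regular at $(p,\lambda)$ for almost every $a=p+\lambda$.*

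*Proof.* The map $P=\operatorname{prox}_h$ is semialgebraic. Outside a closed null set it is $C^1$, and both $P'$ and $I-P'$ have locally constant rank. There the graph of $\partial h$ is a $C^1$ manifold, parametrized by $a\mapsto(P(a),a-P(a))$. We have $(0,d)\in L$ exactly when $P'(a)d=0$.

By the constant rank theorem, the fiber of $P$ through $a$ is locally a manifold with tangent space $\ker P'(a)$. This fiber is the convex set $p+\partial h(p)$, so it agrees with its affine hull near $a$. Thus $\ker P'(a)=K$. The same argument for $I-P$ gives $\ker(I-P'(a))=E$. ∎

**Lemma 5.2.** *For all $\beta>0$ outside a countable set, preimages of null sets under $T$ are null.*

*Proof.* Let $P=\operatorname{prox}_{f_i}$ and $\Phi_\pm(a)=a-P(a)\pm\beta P(a)$. Then $\Phi_+$ is a Lipschitz bijection, and $R_i\circ\Phi_+=\Phi_-+\beta b$. It therefore suffices that $\det\Phi_-'\ne0$ almost everywhere.

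The determinant vanishes on the set where $1/(1+\beta)$ is an eigenvalue of $P'(a)$. Each $a$ belongs to at most $m$ of these sets, so their standard Gaussian measures sum to at most $m$. Only countably many can have positive measure. ∎

The proof of the next theorem pulls back a null local stable set, as in the saddle avoidance argument of [16]. Here there is no unstable direction, and Lemma 3.1 takes its place.

**Theorem 5.3.** *Suppose that the KKT point is unique and that $f_1,f_2$ are regular there. If (3.6) holds, PRSM converges R-linearly from every starting point. If (3.6) fails, then for all but countably many $\beta$ it diverges from almost every starting point.*

*Proof.* As in the proof of Theorem 4.2, uniqueness gives $\ker(U-I)=\{0\}$. So (3.6) means $\mathcal C=\{0\}$.

On the tangent space of the graph of $\partial f_i$ we have $d^Td'\ge0$, so $(d,d')\mapsto d'+\beta d$ is an isomorphism onto $\Re^m$. Hence $R_i$ is locally $C^1$, with derivative $J_i(d'+\beta d)=d'-\beta d$. We have $\|J_i\|\le1$, and $J_i$ is symmetric because proximal maps are gradients. By regularity, its eigenspaces for $1$ and $-1$ are $K_i$ and $E_i$. Thus $J=J_2J_1$ preserves $\mathcal C$ and $\mathcal C^\perp$, and it equals $U$ on $\mathcal C$.

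Suppose $Jv=\omega v$ for a complex vector $v$, with $|\omega|=1$. Neither factor of $J$ decreases the norm, so $J_1^2v=v$ and $J_2^2J_1v=J_1v$. The real and imaginary parts of $v$ and $J_1v$ then span a subspace on which both $J_i$ act as involutions. This subspace is split and lies in $\mathcal C$. It follows that $J$ has spectral radius less than one on $\mathcal C^\perp$.

Choose a norm on $\mathcal C^\perp$ in which $\|J\|\le\sigma<1$, and put $\epsilon=(1-\sigma)/3$. Write $z-z^*=(\xi,\eta)\in\mathcal C\times\mathcal C^\perp$ and use the norm $\max\{\|\xi\|,\|\eta\|\}$. Choose a ball $\mathcal B$ around $z^*$ on which $T-J$ is $\epsilon$-Lipschitz and Lemma 3.1 applies. For $z^k\in\mathcal B$, comparing the images of $(\xi^k,\eta^k)$ and $(\xi^k,0)$ gives

$$\|\eta^{k+1}\|\le(\sigma+\epsilon)\|\eta^k\|,\qquad\|\xi^{k+1}-U\xi^k\|\le\epsilon\|\eta^k\|.$$

Let $\mathcal W$ be the Borel set of points whose orbits stay in $\mathcal B$ and converge to $z^*$. Along such an orbit, $\|\xi^k\|\le\epsilon\sum_{j\ge k}\|\eta^j\|$, and so

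$$\|z^k-z^*\|=O((\sigma+\epsilon)^k).\tag{5.1}$$

Every convergent orbit eventually enters $\mathcal W$. With Theorem 3.4, this proves the first assertion.

Now let $\mathcal C\ne\{0\}$. Suppose two distinct points of $\mathcal W$ differ by $(\delta\xi,\delta\eta)$ with $\|\delta\eta\|\le\|\delta\xi\|$. The difference of their images satisfies

$$\|\delta\xi'\|\ge(1-\epsilon)\|\delta\xi\|\ge(\sigma+\epsilon)\|\delta\xi\|\ge\|\delta\eta'\|.$$

By induction, the orbits remain at distance at least $(1-\epsilon)^k\|\delta\xi\|$. This contradicts (5.1), since $1-\epsilon>\sigma+\epsilon$. Hence $\mathcal W$ meets each translate of $\mathcal C$ at most once, and it is null by Fubini's theorem. The convergent starting points form the set $\bigcup_kT^{-k}\mathcal W$, to which Lemma 5.2 applies. ∎

**Corollary 5.4.** *Let $\theta_1,\theta_2$ be semialgebraic. For almost all data for which (4.1) has a KKT point, the following holds. If (4.2) is satisfied, PRSM converges R-linearly from every starting point. Otherwise, for all but countably many $\beta$, it diverges from almost every starting point.*

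*Proof.* In the proof of Theorem 4.2, discard also the null sets given by Lemma 5.1 for $\theta_1$ and $f_2$. Let $L$ be the tangent space of the graph of $\partial\theta_1$. Since $A^T$ is surjective, the graph of $\partial f_1$ is locally a $C^1$ manifold with tangent space $\{(Ad,d')\mid(d,A^Td')\in L\}$. Thus $f_1$ is regular, and Theorem 5.3 applies. ∎

## 6. Applications

The models in this section have fixed constraint matrices. Theorem 4.2 does not cover them, so we return to section 3.

### 6.1. Statistical learning problems

Let $D\in\Re^{n\times m}$, $r\in\Re^n$, and $\gamma>0$, and partition the coordinates into groups $G$. As in [14], write the group LASSO model as

$$\min\Big\{\tfrac12\|Dx-r\|^2+\gamma\sum_G\|y_G\|\ \Big|\ x-y=0\Big\}.\tag{6.1}$$

Groups of size one give the LASSO. The multiplier $\lambda^*=D^T(Dx^*-r)$ is unique. Call $G$ *strictly inactive* if $\|\lambda^*_G\|<\gamma$. Let $Z$ be the union of these groups, and let $D_Z$ consist of the corresponding columns of $D$.

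**Proposition 6.1.** *For (6.1), the sequence $\{y^k\}$ always converges to a solution. PRSM converges from all starting points if and only if $D_Z$ has full column rank.*

*Proof.* Here $E_1=\ker D$, $K_1=\{0\}$, and $K_2$ consists of the vectors supported on $Z$. Since $K_1=\{0\}$, there is no rotation plane. Apply Theorem 3.4. ∎

When $|Z|>n$, both models therefore admit divergent orbits. We next show that the origin is a special starting point. With

$$M=2\beta(D^TD+\beta I)^{-1}-I,\qquad h=(I+M)D^Tr,$$

PRSM for (6.1) reads

$$g^k=Mz^k+h,\qquad\beta y_G^{k+1}=\Big(1-\frac{\gamma}{\|g_G^k\|}\Big)_+g_G^k,\qquad z^{k+1}=2\beta y^{k+1}-g^k.\tag{6.2}$$

Let $\Pi$ be the projection onto $E_1\cap K_2$. Since $\Pi M=\Pi$ and $\Pi h=0$,

$$\Pi z^{k+1}=-\Pi z^k+2\beta\,\Pi y^{k+1}.\tag{6.3}$$

So $(-1)^k\Pi z^k$ is conserved except when a strictly inactive group is activated. The difficulty is to show that the effects of such activations do not cancel.

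**Theorem 6.2.** *Fix $\beta>0$ and start PRSM for (6.1) at $y^0=\lambda^0=0$.*

1. *If $y^k_Z=0$ for all $k$, then PRSM converges.*
2. *For almost every $(D,r)$ and all but countably many $\gamma$, the converse holds, provided that $|Z|>n$ and each $y^k$ vanishes on at least one strictly inactive group.*

*Proof.* By Theorem 3.3, $z^k=\bar z+(-1)^k\xi+o(1)$ with $\xi\in E_1\cap K_2$. If $y_Z^k=0$ for all $k$, then (6.3) gives $\Pi z^k=0$ for all $k$. Hence $\xi=0$, which proves assertion 1.

For assertion 2 we may assume $m>n$. Given diagonal matrices $\Sigma_1,\dots,\Sigma_t$ with diagonal entries $\pm1$, define an auxiliary sequence by

$$\hat z^0=0,\qquad\hat g^k=M\hat z^k+h,\qquad\hat z^{k+1}=\Sigma_{k+1}\hat g^k.$$

We claim that for almost every $(D,r)$, all such sequences have two properties.

(a) No entry of any $\hat g^k$ vanishes.

(b) If $\mathcal I$ is an index set with $|\mathcal I|>n$ on which $\Sigma_t$ takes both signs, then $[D_{\mathcal I}^T,\ \hat z^t_{\mathcal I}]$ has rank $n+1$.

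These conditions require countably many rational functions of $(D,r)$ to be nonzero, so one example for each suffices. For (b), choose $i,j\in\mathcal I$ on which $\Sigma_t$ has opposite signs. Let $v$ have entries $3/5$ and $4/5$ in these positions and zeros elsewhere. Take $\tau v^T$, $\tau>0$, as the first row of $D$. For the other rows, take distinct coordinate vectors with indices in $\mathcal I\setminus\{i,j\}$. Choose $r$ so that $h=v$.

The auxiliary sequence is then supported on $\{i,j\}$. There $M=I-\omega vv^T$, where $\omega=2\tau^2/(\beta+\tau^2)$ ranges over $(0,2)$. Thus $\hat g^k$ is a polynomial in $\omega$ with leading term

$$(-\omega)^k\Big(\prod_{l=1}^kv^T\Sigma_lv\Big)v.$$

This term is nonzero because $v^T\Sigma_lv\in\{\pm1,\pm7/25\}$. Since $\Sigma_tv$ is not parallel to $v$, neither is $\hat z^t$ for suitable $\omega$. This gives (b). The same example with an arbitrary index $i$ gives (a), and the claim follows.

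Fix such a pair $(D,r)$. Let $\mathbb F\subset\Re$ be the countable field generated by $\beta$ and the entries of $D$ and $r$. Let $\gamma$ be transcendental over $\mathbb F$, which excludes countably many values.

Suppose that PRSM converges and that $y_Z^k\ne0$ for some $k$. On a strictly inactive group, $\|g_G^k\|\to\|\lambda^*_G\|<\gamma$, so there is a last such index $t$. By (6.3), convergence forces $\Pi z^t=0$. Equivalently, $z_Z^t$ lies in the range of $D_Z^T$, so

$$\operatorname{rank}[D_Z^T,\ z_Z^t]\le n.\tag{6.4}$$

Let $\Sigma_k$ equal $1$ on the groups where $y^k$ is nonzero and $-1$ elsewhere. By hypothesis, $\Sigma_t$ takes both signs on $Z$.

We now specialize $\gamma$ to zero algebraically. Consider the homomorphism $\mathbb F[\gamma]\to\mathbb C$ that fixes $\mathbb F$ and sends $\gamma$ to $0$. By [2, 5.18–5.21], it extends to a homomorphism $\varphi:\mathcal O\to\mathbb C$, where $\mathcal O$ is a subring of $\Re$ that is integrally closed in $\Re$ and in which every element outside $\ker\varphi$ is invertible.

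Assume that $z^k$ has entries in $\mathcal O$ and $\varphi(z^k)=\hat z^k$, as is true for $k=0$. Then $\varphi(g^k)=\hat g^k$. The number $\|g_G^k\|$ is integral over $\mathcal O$ and so belongs to it. It is invertible there, because $\varphi(\|g_G^k\|)^2=\|\hat g_G^k\|^2\ne0$ by (a). By (6.2), $z_G^{k+1}$ equals $g_G^k-2\gamma g_G^k/\|g_G^k\|$ if $y_G^{k+1}\ne0$, and $-g_G^k$ otherwise. Hence $z^{k+1}$ has entries in $\mathcal O$ and $\varphi(z^{k+1})=\hat z^{k+1}$.

Applying $\varphi$ to the minors of order $n+1$ in (6.4) now contradicts (b). ∎

*Example 6.1.* Convergence from the origin does depend on $\beta$. Take the LASSO with $D=(2,1)$, $r=1$, and $\gamma=2.9$, so that $Z=\{1,2\}$. Until the first activation,

$$g^k=\Big(1-\Big(\frac{5-\beta}{5+\beta}\Big)^{k+1}\Big)(2,1)^T.$$

For $\beta\le5$ nothing is activated, and PRSM converges. For $\beta=15$, we get $\beta y^1=(0.1,0)^T$. For $k\ge1$ the displayed vectors have entries in $[0,2.25]$. Since $\|M\|\le1$, the activation perturbs them by at most $0.2$. Inductively, no further activation occurs. As $\Pi y^1\ne0$, PRSM diverges by (6.3).

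The runs in [14] were stopped at a finite tolerance, and we have not repeated them. Theorem 6.2 identifies what exact convergence from the origin requires in that regime.

### 6.2. The max-cut relaxation

Let $C$ be symmetric of order $n\ge2$. Write the semidefinite relaxation [13] of $\max\{v^TCv\mid v\in\{\pm1\}^n\}$ as

$$\min\{-\langle C,X\rangle\mid X-Y=0,\ \operatorname{diag}X=\mathbf 1,\ Y\succeq0\},\tag{6.5}$$

with the diagonal constraint in $\theta_1$ and the cone constraint in $\theta_2$. A KKT point exists by compactness and Slater's condition.

**Theorem 6.3.** *For almost every $C$, problem (6.5) has a unique solution $Y^*$, and the following holds for every $\beta>0$. The iterates $Y^k$ converge to $Y^*$ from all starting points if and only if $\operatorname{rank}Y^*\ge2$, that is, if and only if the relaxation is not tight.*

*Proof.* The solution is unique wherever the support function of the feasible set is differentiable, hence almost everywhere. The multiplier $\Lambda$ satisfies

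$$\Lambda\succeq0,\qquad\Lambda Y^*=0,\qquad\Lambda+C\ \text{ is diagonal}.\tag{6.6}$$

It is unique, since $(\Lambda+C)_{ii}=(CY^*)_{ii}$. Here $E_1$ consists of the symmetric matrices with zero diagonal, and $K_1$ of the diagonal matrices. The spaces $E_2$ and $K_2$ consist of the symmetric matrices whose ranges lie in those of $Y^*$ and $\Lambda$, respectively. Let $P$ be the projection onto the range of $Y^*$, and let $\rho$ be its rank.

Suppose $\rho=1$. There are finitely many such $Y^*$. For each, the matrices $C$ satisfying (6.6) with $\operatorname{rank}\Lambda<n-1$ form a set of dimension less than $n+\binom n2$, which we discard. Then

$$Y^*-I\in E_1,\qquad I\in K_1,\qquad Y^*\in E_2,\qquad nI-Y^*\in K_2.$$

These matrices span a rotation plane. By Theorem 3.4, $Y^k$ diverges for a nonempty open set of starting points.

Suppose $\rho\ge2$. If $\rho=n$, then $C$ is diagonal, and we discard this case. We claim that for almost every remaining $C$, the matrix $P$ has no zero entry and $P_{11}\ne P_{22}$.

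Write $Y^*=VV^T$, where $V$ belongs to the product of $n$ unit spheres in $\Re^\rho$. This is a connected analytic manifold of dimension $n(\rho-1)$. Since $P=V(V^TV)^{-1}V^T$, the functions $\det(V^TV)P_{ij}$ and $\det(V^TV)(P_{11}-P_{22})$ are polynomials in $V$. None vanishes identically on the manifold. To see this, take as rows of $V$ the coordinate vectors of $\Re^\rho$, one of them repeated $n-\rho+1$ times, in a suitable order.

The exceptional matrices $V$ thus form a semialgebraic set of dimension less than $n(\rho-1)$. Dividing by the action of $O(\rho)$, the exceptional $Y^*$ have dimension less than $n(\rho-1)-\binom\rho2$. For each of them, (6.6) confines $C$ to a subspace of dimension at most $n+\binom{n-\rho+1}2$. These two numbers sum to $\binom{n+1}2$, which proves the claim.

Every matrix in $E_2\oplus K_2$ commutes with $P$. As $P$ has no zero entry, a diagonal matrix commuting with it is a multiple of $I$. Since $I\notin E_2$, we obtain $K_1\cap E_2=\{0\}$. A rotation plane would contain $I$ and its $E_2$-component $P$, so it would equal $\operatorname{span}\{I,P\}$. But this plane meets $E_1$ only in zero, because $P_{11}\ne P_{22}$. Assertion 2 of Theorem 3.4 now gives $Y^k\to Y^*$. ∎

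## 7. Conclusions

Under our standing assumptions, the part of the PRSM iteration that is not strictly contracted is a single orthogonal linear map, built from the flat and kink directions of the two objectives. The relaxation factor of [14] is needed for convergence from all starting points exactly when this map is not the identity. For generic data, this is decided by the count (4.2). For structured data, the same analysis links convergence to false activations in sparse regression and to tightness of the max-cut relaxation. Our arguments use finite dimension throughout, and they give no rate at which a divergent orbit approaches its limiting oscillation.
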